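# Minimax Limits of Nonhomogeneous Counting Rate Estimation under Heavy Pileup

Claude

*Autonomous unpublished manuscript*

**Abstract**—How intense can a radioactive source be before its counting rate can no longer be measured? We answer this question for a record of $N$ samples in Gaussian noise. The activity is Hölder continuous and stays within a fixed factor of $\Lambda\ge1$ photons per sampling period. The pulses are iid and nonnegative, with bounded duration and with charge in a known interval $[a,b]$, $a>0$. Their law is otherwise unknown. We prove that uniformly consistent estimation in relative error is possible if and only if $\Lambda=N^{o(1)}$. In this range we find the exact exponent of the minimax risk, except for a factor of at most two for multi-sample pulses in a window of loads of order $\log N$. For $\Lambda=N^\gamma$, outside a discrete set of $\gamma$, we find the exact limit of the risk. It is the reciprocal of a Chebyshev polynomial whose degree is an explicit function of $\gamma$ and of the smoothness of the activity. When the smoothness affects this degree, adaptation to it is impossible. The estimators are explicit, use no dictionary and locate no pulse.

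**Index Terms**—Nuclear spectroscopy, activity estimation, pileup, shot noise, nonhomogeneous Poisson process, minimax risk.

## I. INTRODUCTION

Many instruments observe a Poisson process only through the superposed responses to its events. In gamma spectroscopy, each photon creates an electrical pulse of random energy and shape, and a converter samples the sum of these pulses. As the activity grows, the pulses pile up, and eventually several photons fall in each sampling period.

Trigano, Sepulcre and Ritov [1], extending [2], estimate a time-varying activity by locating pulses with a nonnegative LASSO and smoothing the resulting times. Their benchmark is an oracle that knows which sampling periods contain an arrival. Both estimators saturate at high activity. They attribute this loss to the sampling itself, and they leave optimal error bounds open. This raises two questions. What is the smallest error that any algorithm can achieve at a given activity, and at what activity does measurement become impossible?

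Several lines of work bear on these questions. Energy spectra under pileup are estimated in [3], [4], and decompounding is studied in [5], [6], all at a fixed constant intensity. Higher-order Campbell methods [7], [8] infer high rates from cumulants, but require calibrated pulse moments. Fluctuation analysis in physiology [9] combines a few cumulants and filters out slow changes of the rate. The closest theoretical work is that of Duval [10], on homogeneous compound Poisson processes with a diverging number of jumps per observation. She proves impossibility and asymptotic equivalence results that anticipate the failure of consistency at polynomial loads. To our knowledge, the sharp consistency threshold and the minimax risk on either side of it have not been determined, even for a constant activity.

Our proofs borrow several ideas. The duality between polynomial approximation and moment matching is a standard minimax tool [11], [12]. Ali [13] recently used it for a Poisson mixture problem with bounded intensity, where the same Chebyshev constant appears. The root-of-unity formula for cumulants is due to Good [14]. Higher-order Fisher information was introduced by Lions and Toscani [15]; see also [16]. That a rough mean obstructs variance estimation is known from regression [17]. We find that a rough activity obstructs cumulants of every order above one, starting with the highest.

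Section II describes the model. Section III states the results and constructs the estimators. Section IV discusses their consequences and limits. Proofs are in the Appendix.

## II. OVERVIEW OF THE PROBLEM

### A. Model Description

Take the sampling period as the unit of time. We observe

$$y_i=\sum_n H_n(i-T_n)+\varepsilon_i,\qquad 1\le i\le N. \tag{1}$$

The $T_n$ form a Poisson process on $[0,N)$ with intensity $\lambda(t)$. The $\varepsilon_i$ are iid $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The pulses $H_n$ are iid copies of a jointly measurable random function $H$. These three ingredients are independent.

We assume that $H\ge0$, that $H$ vanishes outside $(0,\tau]$ for an integer $\tau\ge1$, and that its recorded charge satisfies

$$a\le \sum_{j\in\mathbb Z}H(j-u)\le b\quad\text{for all }u, \tag{2}$$

where $0<a<b$. The law of $H$ is otherwise arbitrary, and energy and shape may be dependent. For $\tau\ge2$ and suitable $a,b$, this covers the truncated gamma pulses with iid bounded energies and parameters simulated in [1].

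The activity has the form

$$\lambda(t)=\Lambda f(t/N),\qquad f_{\min}\le f\le1,\qquad \|f\|_{C^s[0,1]}\le L. \tag{3}$$

Here $s>0$, $L\ge1$ and $0<f_{\min}<a/b$. The last condition ensures that the prior range of $f$ is less informative than the mean signal. With $r=\lceil s\rceil-1$, the norm in (3) is $\max_{j\le r}\|f^{(j)}\|_\infty$ plus the Hölder seminorm of order $s-r$ of $f^{(r)}$.

We call $\Lambda=\Lambda_N\ge1$ the *load*. A *source* is an activity together with a pulse law, and it is *admissible* if it meets the conditions above. Define

$$R_N(\hat\lambda)=\sup_{\text{admissible}}\mathbb E\sup_{0\le t\le N}\left|\frac{\hat\lambda(t)}{\lambda(t)}-1\right|,\qquad R_N=\inf_{\hat\lambda}R_N(\hat\lambda).$$

The lower bounds below hold already for the error at a single instant.

### B. Additional Notations and Assumptions

The parameters $a,b,\tau,\sigma,s,L,f_{\min}$ are fixed, and $N\to\infty$. Constants $C,c>0$ may depend on these parameters and on quantities declared fixed in a proof, but never on $N$ or $\Lambda$. Estimators may use the parameters of the class, including $\Lambda$.

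Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and set

$$\rho=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \Theta_K=\mathsf T_K\Big(\frac{b+a}{b-a}\Big)=\cosh(K\rho).$$

The charge of a photon with uniform arrival phase is $Q=\sum_jH(j-U)\in[a,b]$, where $U$ is uniform on $[0,1)$ and independent of $H$. For a measure $\nu$, we write $|\nu|$ for its mass and $m_j(\nu)=\int x^j\nu(dx)$. Total variation distance is denoted by $\mathrm{TV}$.

## III. MINIMAX ESTIMATORS OF THE ACTIVITY

### A. Results on the Minimax Risk

For $w\ge1$, let

$$K_N(w)=\max\left\{\frac{\log N}{\log(\Lambda\log N)},\ \frac{\log N-w\Lambda}{\log\log N}\right\}.$$

**Theorem 1:** In the model (1)–(3), suppose that $\log\Lambda=o(\log N)$. Then

$$(\rho-o(1))\,K_N(2\tau-1)\le\log\frac1{R_N}\le(\rho+o(1))\,K_N(1). \tag{4}$$

In particular, for every $\tau$ and $s$,

$$\log\frac1{R_N}\sim\begin{cases}\dfrac{\rho\log N}{\log\log N}&\text{if }\Lambda=o(\log N),\\[3mm] \dfrac{\rho\log N}{\log(\Lambda\log N)}&\text{if }\Lambda\ge\frac12\log N.\end{cases}$$

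*Proof:* See Appendix G.

The two sides of (4) agree at every load when $\tau=1$. In general, $K_N(1)\le2K_N(2\tau-1)$. Raising the load from one photon per sample to any $o(\log N)$ leaves the exponent unchanged.

The smoothness of the activity plays no role in (4), but it does at higher loads. Define a sequence decreasing strictly to zero by

$$\gamma_1=\infty,\qquad\gamma_2=2s,\qquad\gamma_k=\min\Big\{\frac1{k-2},\ \frac{ks}{k-1}\Big\}\quad(k\ge3). \tag{5}$$

**Theorem 2:** In the model (1)–(3), suppose that $\log\Lambda/\log N\to\gamma\in(\gamma_{K+1},\gamma_K)$ for an integer $K\ge1$. Then

$$\lim_{N\to\infty}R_N=\frac1{\Theta_K}.$$

*Proof:* See Appendix H.

The $k$th cumulant of the signal carries the quantity $\lambda\,\mathbb EQ^k$, which has order $\Lambda$. Two effects can hide it. Sampling error has order $(\Lambda^k/N)^{1/2}$. Changes of the activity between neighbouring samples can contribute $(\Lambda N^{-s})^k$. Both are polynomially smaller than $\Lambda$ exactly when $\gamma<\gamma_k$. Theorem 2 shows that no other feature of the record improves the worst-case error.

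**Corollary 1:** $R_N\to0$ if and only if $\log\Lambda=o(\log N)$.

*Proof:* See Appendix H.

One might hope to guard against a rough activity while doing better on a steady one. The next result limits this possibility.

**Theorem 3:** Under the assumptions of Theorem 2, consider any sequence of estimators. Let $r=\limsup R_N(\hat\lambda)$, and let $r_{\rm const}$ be the same quantity with the supremum restricted to constant activities. Then

$$(\Theta_K-1)\,r_{\rm const}+(\Theta_K+1)\,r\ge2. \tag{6}$$

*Proof:* See Appendix H.

If $r=1/\Theta_K$, then (6) forces $r_{\rm const}=1/\Theta_K$. Hence no estimator is asymptotically minimax for two smoothness levels that give different values of $K$ in Theorem 2.

### B. Overview of the Method for Intensity Estimation

We first remove the pulse shapes. Let $n=\lfloor N/(2\tau)\rfloor-1$. For $1\le i\le n$ and $\ell\in\{\tau-1,\tau\}$, define the *gate sums*

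$$S_{i,\ell}=\sum_{j=1}^{\ell}y_{2\tau i+j}.$$

A photon arriving at time $2\tau i+u$ contributes $Q_\ell(u)=\sum_{j=1}^\ell H(j-u)\in[0,b]$. This vanishes unless $1-\tau\le u<\tau$, so different gates are independent. Campbell's formula [18] gives

$$\mathbb Ee^{zS_{i,\ell}}=\exp\Big\{\int\lambda(2\tau i+u)\,\mathbb E\big[e^{zQ_\ell(u)}-1\big]du+\frac{\ell\sigma^2z^2}2\Big\}. \tag{7}$$

**Lemma 1:** For every bounded measurable $g$ on $[0,b]$ with $g(0)=0$,

$$\int\mathbb E\big[g(Q_\tau(u))-g(Q_{\tau-1}(u))\big]du=\mathbb Eg(Q).$$

*Proof:* See Appendix B.

Comparing the two gate lengths therefore cancels all partially recorded pulses.

Given an integer $1\le B\le n$, split the gates into consecutive blocks of between $B$ and $2B$ gates. Write $\langle\cdot\rangle_t$ for the average over the block containing the gate nearest to $t$. Both estimators below are finally projected onto $[f_{\min}\Lambda,\Lambda]$. This cannot increase their error, and it bounds their relative error by $1/f_{\min}$.

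*1) Laplace estimator.* Choose $K\ge1$ and $h\in(0,1]$, and put $u_h(x)=(1-e^{-hx})/h$. Let $W$ be the degree $K$ Chebyshev polynomial of the interval $[u_h(a),u_h(b)]$, normalized by $W(0)=1$. With $\beta=(W''(0)-hW'(0))/2$, define coefficients $c_j$ by

$$P(x)=W(u_h(x))\big(1-\beta u_h(x)^2\big)=\sum_{j=0}^{K+2}c_je^{-jhx}.$$

The estimator is

$$\hat\lambda_{\rm L}(t)=-\sum_{j=0}^{K+2}c_j\log\frac{\langle e^{-jhS_{i,\tau}}\rangle_t}{\langle e^{-jhS_{i,\tau-1}}\rangle_t}. \tag{8}$$

The choice of $\beta$ gives $P''(0)=0$, which cancels the noise term without knowledge of $\sigma$.

*2) Cumulant estimator.* Fix $K\ge1$ and let $p=\lceil s\rceil$. For each $k\le K$, use the following weights:

- for $k=1$, the single weight $w_{1,0}=1$;
- for $k=2$, the weights $w_{2,j}=(-1)^j\binom pj$, $0\le j\le p$;
- for $k\ge3$, the weights $w_{k,j}=e^{2\pi\mathrm ij/k}$, $0\le j<k$.

In each case $\sum_jw_{k,j}^r=0$ for $1\le r<k$, and $\omega_k:=\sum_jw_{k,j}^k>0$.

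Split the gates into $n'$ consecutive groups of size $\max(K,p+1)$, discarding the remainder. If $i_g$ is the first gate of group $g$, set

$$Z_{g,k,\ell}=\sum_jw_{k,j}S_{i_g+j,\ell},\qquad\hat\mu_k=\frac1{n'\omega_k}\sum_g\mathrm{Re}\big(Z_{g,k,\tau}^k-Z_{g,k,\tau-1}^k\big).$$

Define $\alpha_k$ by

$$\sum_{k=1}^K\alpha_kx^k=1-\frac1{\Theta_K}\mathsf T_K\Big(\frac{a+b-2x}{b-a}\Big).$$

With $B=\lceil N^{2/3}\rceil$, the estimator is

$$\hat\lambda_{\rm C}(t)=\frac{\langle S_{i,\tau}-S_{i,\tau-1}\rangle_t}{\hat\mu_1}\sum_{k=1}^K\alpha_k\hat\mu_k, \tag{9}$$

with an arbitrary value if $\hat\mu_1=0$. The first factor estimates the time profile locally. The second estimates the absolute scale from the whole record.

### C. Error Decomposition

**Proposition 1:** Let $\theta_*=(K+2)h$ and

$$\Upsilon=\exp\big\{(2\tau-1)\Lambda\min(1,b^2\theta_*^2)+\tau\sigma^2\theta_*^2\big\}.$$

There is a constant $C$, independent of $K,h,B$, such that $C^K\Lambda(B/N)^{s\wedge1}\le1$ implies

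$$R_N(\hat\lambda_{\rm L})\le CK^2e^{-K\rho}+C^K\Big(\frac BN\Big)^{s\wedge1}+\frac{C^K\sqrt{N\Upsilon}}{h^{K+2}B}. \tag{10}$$

*Proof:* See Appendix C.

The three terms come from the unknown spectrum, the variation of the activity, and sampling error.

**Proposition 2:** If $\log\Lambda/\log N\to\gamma\in(0,\gamma_K)$, then $\limsup R_N(\hat\lambda_{\rm C})\le1/\Theta_K$.

*Proof:* See Appendix D.

### D. Indistinguishable Sources

The lower bounds use pulses $H=E\Phi$. The energy $E\in[a,b]$ is independent of the shape $\Phi\ge0$, which is supported in $(0,\tau]$ and satisfies

$$\sum_j\Phi(j-u)=1\quad\text{for all }u. \tag{11}$$

The simplest example is the rectangular shape $\mathbf 1_{(0,1]}$. For a fixed shape law, let $\mathbb P_\nu$ be the law of the record with constant activity $\Lambda|\nu|$ and energy law $\nu/|\nu|$.

Let $q$ be the probability density proportional to $(x-a)^2(b-x)^2$ on $[a,b]$. Call two measures $\nu_0,\nu_1$ on $[a,b]$ *$(K,\kappa)$-matched*, with $\kappa>0$, if they have mass at most one, both dominate $\kappa q(x)dx$, and their moments of orders $1,\dots,K$ agree.

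**Proposition 3:** Each shape law satisfying (11) has constants $C$, $d\ge1$ and $\pi_0\in(0,1]$ with the following property. For every $(K,\kappa)$-matched pair and every integer $J>K$,

$$\mathrm{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le\Lambda\sqrt N\sum_{K<j<J}\zeta_j+\Lambda N\zeta_J, \tag{12}$$

where $\zeta_j\le(C/j)^{j/2}$ and, for every integer $m\ge2j$,

$$\zeta_j\le\Big(\frac C{jm}\Big)^{j/2}+\Big(d\,\mathbb P\{\mathrm{Poisson}(\pi_0\kappa\Lambda)<m\}\Big)^{1/2}\Big(\frac Cj\Big)^{j/2}. \tag{13}$$

For the rectangular shape, $d=\pi_0=1$.

*Proof:* See Appendix E.

The next proposition is specific to the nonhomogeneous setting. A vanishing relative ripple in the activity can imitate a change of spectrum that would otherwise be detectable.

**Proposition 4:** Suppose that $\log\Lambda/\log N\to\gamma>(K+1)s/K$, with $\gamma$ finite. Fix a $(K,\kappa)$-matched pair with masses in $(f_{\min},1)$. If $K=1$, assume also that $m_2(\nu_1)<m_2(\nu_0)$. For the rectangular shape, there is a mixture $\widetilde{\mathbb P}$ of record laws of admissible sources, all with $\lambda(0)=\Lambda|\nu_1|$, such that $\mathrm{TV}(\mathbb P_{\nu_0},\widetilde{\mathbb P})\to0$.

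*Proof:* See Appendix F.

## IV. APPLICATIONS

### A. Values of the Limiting Error

Table I evaluates Theorem 2 for $b=4a$, where $e^\rho=3$. At load $N^{0.6}$, the best worst-case error is 7.4% for a Lipschitz activity and 60% for a $1/4$-Hölder activity.

**TABLE I.** Limiting minimax relative error for $b=4a$ and $\Lambda=N^\gamma$

| $K$ | Error | Range of $\gamma$, $s=1$ | Range of $\gamma$, $s=1/4$ |
|---|---|---|---|
| 1 | 60% | $(2,\infty)$ | $(1/2,\infty)$ |
| 2 | 22% | $(1,2)$ | $(3/8,1/2)$ |
| 3 | 7.4% | $(1/2,1)$ | $(1/3,3/8)$ |
| 4 | 2.5% | $(1/3,1/2)$ | $(5/16,1/3)$ |
| 5 | 0.82% | $(1/4,1/3)$ | $(1/4,5/16)$ |

### B. Influence of the Dictionary

Condition (11) holds when the converter integrates a unit-charge current pulse over each sampling period. For such a converter, exact knowledge of the shape law does not move the consistency threshold.

**Corollary 2:** Restrict the model to $H=E\Phi$ as in Section III-D, with any fixed and known law of $\Phi$. Then Corollary 1 remains true. The exponent in Theorem 1 is unchanged if $\Lambda=o(\log N)$ or $\Lambda/\log N\to\infty$. The limit in Theorem 2 is unchanged if $(K-1)\gamma>1$.

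*Proof:* See Appendix H.

### C. Discussion

The oracle of [1] records at most one photon per sampling period. At a constant activity $\Lambda$, it counts $1-e^{-\Lambda}$ photons per period on average, so its relative bias never vanishes for $\Lambda\ge1$. Estimator (8) is consistent at every load $N^{o(1)}$. For long records with slowly varying activity, this saturation is therefore a limit of pulse counting, and it can be overcome with the same samples.

Theorem 1 also shows the price of an unknown spectrum. Even at bounded load, the minimax risk decays more slowly than every power of $N$. The polynomial rates of kernel smoothing cannot hold uniformly over this class.

The theorems are asymptotic, with $\sigma$ and $\tau$ fixed and a linear detector. We make no claim about short records, where (8) and (9) may have large variance. The constant in (4) remains open when $\tau\ge2$ and $\Lambda/\log N$ tends to a point of $(0,1/2)$. At a critical exponent $\gamma=\gamma_k$, our bounds only place the risk between the two neighbouring limits.

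## V. CONCLUSION

In the model (1)–(3), a time-varying counting rate can be measured with uniformly vanishing relative error exactly at subpolynomial loads. At noncritical polynomial loads, the best error is $1/\cosh(K\rho)$, where $K$ counts the cumulants that survive both sampling error and the variation of the activity. Explicit estimators built from two gate lengths attain these limits without a model of the pulse shapes.

## APPENDIX

### A. Additional Technical Lemmas

**Lemma 2:** For $i=0,1$, let $\mathbb P_i$ be a mixture of record laws of sources with $\lambda(0)=l_i$. Let $r_i$ be the largest risk of an estimator over those sources. Then

$$l_0r_0+l_1r_1\ge|l_1-l_0|\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).$$

*Proof:* We have $l_ir_i\ge\mathbb E_i|\hat\lambda(0)-l_i|$. Integrate the triangle inequality against the minimum of the two measures. ∎

**Lemma 3:** For every $K\ge1$, there are positive measures $\eta_0,\eta_1$ on $[a,b]$ with equal moments of orders $1,\dots,K$ and

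$$|\eta_1|=1,\qquad|\eta_0|=\frac{\Theta_K-1}{\Theta_K+1}\ge\frac ab.$$

For $K=1$, they satisfy $m_2(\eta_1)<m_2(\eta_0)$.

*Proof:* Let $a=x_0<\dots<x_K=b$ be the points where $\mathsf T_K((a+b-2x)/(b-a))$ equals $(-1)^i$. The Lagrange weights $w_i=\prod_{j\ne i}x_j/(x_j-x_i)$ have sign $(-1)^i$. They satisfy $\sum_iw_ig(x_i)=g(0)$ for every polynomial $g$ of degree at most $K$. Hence

$$\sum_iw_i=1,\qquad\sum_iw_ix_i^j=0\quad(1\le j\le K),\qquad\sum_i|w_i|=\Theta_K.$$

Take the positive and negative parts of $2(\Theta_K+1)^{-1}\sum_iw_i\delta_{x_i}$. The bound on $|\eta_0|$ follows from $\Theta_K\ge\Theta_1$. For $K=1$, the measures are $\eta_1=\delta_a$ and $\eta_0=(a/b)\delta_b$. ∎

### B. Proof of Lemma 1

Fix $H$ and $v\in[0,1)$. The sequence $H(j-v)$ is supported in $\{1,\dots,\tau\}$. As $u$ runs through $v+\mathbb Z$, the value $Q_\ell(u)$ runs through the sums of this sequence over all windows of $\ell$ consecutive integers.

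For $\ell=\tau-1$, the nonempty intersections of these windows with $\{1,\dots,\tau\}$ are its proper prefixes and proper suffixes, each occurring once. For $\ell=\tau$, the same intersections occur, together with the whole set. Thus

$$\sum_{u\in v+\mathbb Z}\big[g(Q_\tau(u))-g(Q_{\tau-1}(u))\big]=g\Big(\sum_jH(j-v)\Big).$$

Integrate over $v$ and take expectations. ∎

### C. Proof of Proposition 1

*1) Coefficients.* Put $K'=K+2$. The roots of $W$ are at least $u_h(a)\ge1-e^{-a}$, so $|\beta|\le CK^2$. Writing $P=\sum_{r\le K'}p_ru_h^r$, the product form of $W$ gives

$$\sum_r|p_r|\le C^K,\qquad\sum_j|c_j|\le C^Kh^{-K'}. \tag{14}$$

Since $P(0)=1$ and $P''(0)=0$, we have $\sum_jc_j=1$ and $\sum_jj^2c_j=0$.

By concavity, $u_h(b)/u_h(a)\le b/a$. Hence $|W(u_h(x))|\le1/\Theta_K$ on $[a,b]$, and

$$\sup_{[a,b]}|P|\le CK^2e^{-K\rho}. \tag{15}$$

Define $\mathcal Dg=\sum_jc_jg(-jh)$. With $\nabla g(z)=g(z)-g(z-h)$, this equals $\sum_rp_rh^{-r}\nabla^rg(0)$. Moreover $|h^{-r}\nabla^rg(0)|\le\sup_{[-K',0]}|g^{(r)}|$. If $g$ is holomorphic on $|z|\le2K'$, Cauchy's inequality and $r!\le K'^r$ yield

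$$|\mathcal Dg|\le C^K\sup_{|z|\le2K'}|g(z)|. \tag{16}$$

*2) Bias.* Fix $t$. Let $\psi_\ell(z)=\int\mathbb E[e^{zQ_\ell(u)}-1]du$. For a gate $i$ in the block of $t$, the exponent in (7) is

$$\lambda(t)\psi_\ell(z)+\ell\sigma^2z^2/2+e_{i,\ell}(z).$$

By (3), on $|z|\le2K'$ we have

$$|e_{i,\ell}(z)|\le\epsilon:=Ce^{2bK'}\Lambda(B/N)^{s\wedge1}.$$

The hypothesis, with a large enough constant, gives $\epsilon\le1/4$. Then $e_\ell=\log\langle\exp e_{i,\ell}\rangle_t$ is holomorphic on this disc and bounded by $2\epsilon$.

Let $\mathcal L_\ell(z)=\mathbb E\langle e^{zS_{i,\ell}}\rangle_t$. For real $z$, Lemma 1 gives

$$\log\frac{\mathcal L_\tau(z)}{\mathcal L_{\tau-1}(z)}=\lambda(t)\,\mathbb E[e^{zQ}-1]+\frac{\sigma^2z^2}2+e_\tau(z)-e_{\tau-1}(z).$$

Applying $-\mathcal D$ and using (16), we obtain $\lambda(t)(1-\mathbb EP(Q))+O(C^K\epsilon)$. With (15), this gives the first two terms of (10).

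*3) Fluctuations.* For $0\le\theta\le\theta_*$, formula (7) gives

$$\frac{\mathbb Ee^{-2\theta S_{i,\ell}}}{(\mathbb Ee^{-\theta S_{i,\ell}})^2}=\exp\Big\{\int\lambda(2\tau i+u)\,\mathbb E\big(1-e^{-\theta Q_\ell(u)}\big)^2du+\ell\sigma^2\theta^2\Big\}\le\Upsilon.$$

Within a block, the means $\mathbb Ee^{-\theta S_{i,\ell}}$ differ by a factor of at most $e^{1/2}$. By independence, each average in (8) has relative variance at most $2\Upsilon/B$.

Let $\Xi$ be the largest relative deviation of these averages from their means, over all blocks, $j$ and $\ell$. There are at most $2(K+3)N/B$ averages, so

$$\mathbb E\Xi^2\le4(K+3)N\Upsilon/B^2.$$

If $\Xi\le1/2$, replacing the averages by their means changes (8) by at most $4\Xi\sum_j|c_j|$. If $\Xi>1/2$, the projected estimator has relative error at most $2\Xi/f_{\min}$. Now (14) and $\Lambda\ge1$ give the last term of (10). ∎

### D. Proof of Proposition 2

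Here $K$ is fixed, and all estimates are uniform over admissible sources. By (7), the cumulants of a gate sum are

$$\mathrm{cum}_r(S_{i,\ell})=\int\lambda(2\tau i+u)\,\mathbb EQ_\ell(u)^rdu+\ell\sigma^2\mathbf 1_{r=2}=O(\Lambda).$$

For $Z=Z_{g,k,\ell}$, independence and multilinearity give

$$\mathrm{cum}_r(Z)=\sum_jw_{k,j}^r\,\mathrm{cum}_r(S_{i_g+j,\ell}).$$

For $1\le r<k$, cancellation of the weights yields $|\mathrm{cum}_r(Z)|\le CD_k$. Here $D_2=\Lambda N^{-s}$, by the bound on differences of order $\lceil s\rceil$ of a $C^s$ function, and $D_k=\Lambda N^{-(s\wedge1)}$ for $k\ge3$.

We claim that $D_k^k=o(\Lambda)$ for $2\le k\le K$. If $k=2$ or $s\le1$, this follows from $(k-1)\gamma<ks$. Otherwise $\gamma<1/(k-2)\le1$, so $D_k=\Lambda/N\to0$.

The moment-cumulant formula therefore gives $\mathbb EZ^k=\mathrm{cum}_k(Z)+o(\Lambda)$. By Lemma 1,

$$\mathbb E\hat\mu_k=\bar\lambda\,\mathbb EQ^k+o(\Lambda),\qquad\bar\lambda=\frac1{n'}\sum_g\lambda(2\tau i_g).$$

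The centered moments of order $2k$ of a gate sum are $O(\Lambda^k)$. For $k\ge2$ we also have $|\mathbb EZ|\le CD_k\le C\sqrt\Lambda$, and so $\mathbb E|Z|^{2k}\le C\Lambda^k$. Independence of the groups gives

$$\mathrm{Var}\,\hat\mu_k\le C\Lambda^k/N=o(\Lambda^2),$$

because $(k-2)\gamma<1$. The same variance bound is immediate for $k=1$.

The local average in (9) has mean $\lambda(t)\mathbb EQ+o(\Lambda)$, uniformly in $t$. Its variances, summed over blocks, are at most $C\Lambda N/B^2=o(\Lambda^2)$. Since $\bar\lambda\,\mathbb EQ\ge af_{\min}\Lambda$, before projection we have

$$\sup_t\Big|\frac{\hat\lambda_{\rm C}(t)}{\lambda(t)}-\sum_{k=1}^K\alpha_k\mathbb EQ^k\Big|\to0\quad\text{in probability}.$$

The sum is within $1/\Theta_K$ of one, because $Q\in[a,b]$. After projection the loss is bounded, so the bound holds in expectation. ∎

### E. Proof of Proposition 3

*1) Reduction to iid vectors.* Let $V=(\Phi(j-U))_{1\le j\le\tau}$, so that $|V|\le1$. Attach to each photon its vector $V_n$, and put

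$$X_i=\sum_{T_n\in[i,i+1)}E_nV_n+G_i,$$

where the $G_i$ are iid $\mathcal N(0,\sigma^2I_\tau/\tau)$. The record has the law of $(\sum_{j=1}^\tau X_{i-j,j})_{1\le i\le N}$. For negative indices, $X_i=G_i$ does not depend on the source. It therefore suffices to compare the laws of the iid vectors $X_0,\dots,X_{N-1}$.

*2) Interpolation.* Let $p_\theta$ be the density of $X=X_0$ under $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. It is positive and smooth, with integrable derivatives. Differentiating the convolution exponential gives, in $L^1$,

$$\partial_\theta p_\theta(x)=\Lambda\int\mathbb E\big[p_\theta(x-eV)-p_\theta(x)\big](\nu_1-\nu_0)(de). \tag{17}$$

Write $\partial_v$ for the derivative along $v$, and set

$$I_j=\sup_{\theta\in[0,1]}\ \sup_{v\in\operatorname{supp}V}\int\frac{(\partial_v^jp_\theta)^2}{p_\theta},\qquad\zeta_j=\frac{b^j\sqrt{I_j}}{j!}.$$

Expand (17) in $e$ through order $J-1$, with integral remainder. The terms of order at most $K$ vanish. Thus $\partial_\theta p_\theta=\phi+\phi_{\rm rem}$, where

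$$\int\phi=0,\qquad\Big(\int\frac{\phi^2}{p_\theta}\Big)^{1/2}\le2\Lambda\sum_{K<j<J}\zeta_j,\qquad\|\phi_{\rm rem}\|_1\le2\Lambda\zeta_J.$$

Here we used Minkowski's inequality and $\|\partial_v^Jp_\theta\|_1\le\sqrt{I_J}$.

The variables $(\phi/p_\theta)(X_i)$ are independent and centered. Consequently

$$\|\partial_\theta p_\theta^{\otimes N}\|_1\le2\Lambda\sqrt N\sum_{K<j<J}\zeta_j+2\Lambda N\zeta_J.$$

Integration over $\theta$ proves (12).

*3) Bounds on $I_j$.* Fix $\theta$ and $v$. Suppose that a random variable $F$ satisfies

$$\mathbb E[Fg(X)]=\mathbb E[\partial_v^jg(X)] \tag{18}$$

for all smooth compactly supported $g$. Then $(\partial_v^jp_\theta/p_\theta)(X)=(-1)^j\mathbb E[F\mid X]$, so $\int(\partial_v^jp_\theta)^2/p_\theta\le\mathbb EF^2$.

Gaussian integration by parts provides such an $F$, a Hermite polynomial in $v\cdot G_0$, with $\mathbb EF^2\le j!(\tau/\sigma^2)^j$. This proves $\zeta_j\le(C/j)^{j/2}$.

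For the second bound, let $d$ be the dimension of the span of $\operatorname{supp}V$, and choose a basis in that support. Take disjoint relative neighbourhoods $O_1,\dots,O_d$ of its elements. Make them small enough that, for any $v_r\in O_r$, every $v\in\operatorname{supp}V$ has a representation $v=\sum_r\beta_rv_r$ with $\sum_r\beta_r^2\le C$. Let $\pi_0=\min_r\mathbb P(V\in O_r)>0$.

Since $\nu_\theta\ge\kappa q$, the photons contain an independent Poisson subfamily with mean size $\kappa\Lambda$ and energy density $q$. Let $M$ be the smallest, over $r$, of the numbers of its members with vector in $O_r$. Then

$$\mathbb P(M<m)\le d\,\mathbb P\{\mathrm{Poisson}(\pi_0\kappa\Lambda)<m\}.$$

Condition on the size and the vectors of this subfamily. If $M<m$, use the Gaussian choice of $F$.

If $M\ge m$, form $m$ disjoint $d$-tuples, each with one photon from every $O_r$. For tuple $l$, write $v=\sum_r\beta_{l,r}V_{l,r}$ and put

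$$\xi_l=-\sum_r\beta_{l,r}\,\frac{q'}{q}(E_{l,r}).$$

The density $q$ is $C^1$ on $\mathbb R$, and $\int q'^2/q<\infty$. The $\xi_l$ are therefore conditionally independent and centered, with variances at most $C$. Integration by parts in the energies of tuple $l$ turns multiplication by $\xi_l$ into $\partial_v$.

Every product of $j$ distinct $\xi_l$ thus satisfies (18) conditionally. These products are orthogonal. Their average has conditional second moment at most

$$C^j\Big/\binom mj\le j!\,(2C/m)^j\qquad(m\ge2j).$$

Combining the two cases gives

$$I_j\le j!\Big[(2C/m)^j+d\,\mathbb P\{\mathrm{Poisson}(\pi_0\kappa\Lambda)<m\}\,(\tau/\sigma^2)^j\Big].$$

Since $j!\ge(j/e)^j$, this proves (13). For the rectangular shape, $V$ is deterministic, so $d=\pi_0=1$. ∎

### F. Proof of Proposition 4

Put $k=K+1$, and fix an integer $J\ge k$ with $\gamma(J/20-2)>3$.

*1) The cumulants to be imitated.* Let $\varpi$ be the quadratic polynomial with $\int\varpi q=\int x\varpi q=0$ and $\int x^2\varpi q=1$. Set

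$$\tilde\nu=\nu_1-\epsilon\,\varpi q,\qquad\epsilon=\begin{cases}\Lambda^{2/k-1}\log N,&K\ge2,\\0,&K=1.\end{cases}$$

Then $|\tilde\nu|=|\nu_1|$, and $\tilde\nu\ge\kappa q/2$ for large $N$. Define

$$\psi(z)=\int(e^{zx}-1)\nu_0(dx),\qquad\tilde\psi(z)=\int(e^{zx}-1)\tilde\nu(dx).$$

Both have the same linear coefficient $m_1>0$. Define $g_j$ by the formal power series identity

$$\sum_{j\ge1}\frac{g_jw^j}{j!}=\Lambda\,\psi(\tilde\psi^{-1}(w))=\Lambda w+\Lambda\sum_{j\ge2}\frac{m_j(\nu_0)-m_j(\tilde\nu)}{j!}\,\tilde\psi^{-1}(w)^j. \tag{19}$$

The coefficients of $\tilde\psi^{-1}$ through order $J$ are bounded. Hence $g_1=\Lambda$, $g_j=O(\Lambda\epsilon)$ for $2\le j\le K$, and $g_j=O(\Lambda)$ for $k\le j\le J$. Also $g_2>0$, with

$$g_2\asymp\Lambda^{2/k}\log N\quad(K\ge2),\qquad g_2\asymp\Lambda\quad(K=1).$$

*2) A random activity with these cumulants.* Let $n_0=1$ if $K\ge2$, and $n_0=\lceil\sqrt\Lambda\rceil$ if $K=1$. Put $D=\sqrt{g_2/n_0}$. In both cases, for large $N$,

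$$1\le D\le\Lambda^{2/5},\qquad n_0D=o(\Lambda),\qquad\frac{g_j}{n_0D^j}\to0\quad(3\le j\le J).$$

Consider the proposed cumulants $0,\,1,\,g_3/(n_0D^3),\dots,g_J/(n_0D^J)$. The corresponding moments of orders $0,\dots,J$ converge to those of $\mathcal N(0,1)$.

The Gauss–Hermite rule with $J+1$ nodes reproduces these Gaussian moments with strictly positive weights. On those fixed nodes, the weights depend continuously on the moments through an invertible Vandermonde system. For large $N$, there is therefore a random variable $\xi$ on these nodes with exactly the proposed cumulants.

With iid copies $\xi_l$ of $\xi$, the variable

$$A=\Lambda+D\sum_{l=1}^{n_0}\xi_l$$

lies in $[\Lambda/2,2\Lambda]$ and has cumulants $g_1,\dots,g_J$.

Let $A_0,\dots,A_{N-1}$ be iid copies of $A$. Fix a smooth $\chi$, compactly supported in $(0,1)$, with integral one. Use the energy law $\tilde\nu/|\nu_1|$ and the activity

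$$\lambda(t)=|\nu_1|\Big(\Lambda+\sum_i(A_i-\Lambda)\chi(t-i)\Big).$$

It is positive for large $N$, and $\lambda(0)=\Lambda|\nu_1|$.

By Hoeffding's inequality, with probability at least $1-2Ne^{-c\log^2N}$,

$$\max_i|A_i-\Lambda|\le\sqrt{g_2}\log N\le C\Lambda^{1/k}\log^2N=o(\Lambda N^{-s}).$$

The last step uses $\gamma>ks/(k-1)$. On this event, $f-|\nu_1|$ has $C^s$ norm $o(1)$, so the source is admissible. Conditioning on the event changes the mixture by $o(1)$ in total variation. It remains to compare the unconditioned mixture with $\mathbb P_{\nu_0}$.

*3) Comparison of the records.* Under both laws the samples are iid. Their characteristic functions are

$$\varphi_0(u)=e^{\Lambda\psi(\mathrm iu)}e^{-\sigma^2u^2/2},\qquad\varphi_1(u)=\mathbb E\big[e^{A\tilde\psi(\mathrm iu)}\big]e^{-\sigma^2u^2/2}.$$

Since $\xi$ is bounded, $\Gamma(w)=\Lambda w+n_0\log\mathbb Ee^{Dw\xi}$ is holomorphic and $O(\Lambda)$ on $|w|\le c/D$. After reducing $c$, the same holds for

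$$\Omega(z)=\Gamma(\tilde\psi(z))-\Lambda\psi(z).$$

By (19), its Taylor coefficients vanish through order $J$. The maximum principle gives $|\Omega(z)|\le C\Lambda(D|z|)^{J+1}$. For $|u|\le\Lambda^{-9/20}$, we have $\varphi_1(u)=\varphi_0(u)e^{\Omega(\mathrm iu)}$, and therefore

$$|\varphi_1(u)-\varphi_0(u)|\le C\Lambda^{1-J/20}e^{-\sigma^2u^2/2}. \tag{20}$$

For larger $|u|$, use $\int(1-\cos ux)q(x)dx\ge c\min(u^2,1)$. Both measures dominate $\kappa q/2$, and $A\ge\Lambda/2$. Hence both characteristic functions are bounded by $\exp(-c\Lambda^{1/10}-\sigma^2u^2/2)$, and (20) holds for all $u$.

By Fourier inversion, the two densities differ uniformly by at most $C\Lambda^{1-J/20}$. Both have first absolute moment $O(\Lambda)$. Split their $L^1$ distance at $|y|=\Lambda N^2$, and apply Markov's inequality to the tails. The distance between the two records is then at most

$$CN\big(N^2\Lambda^{2-J/20}+N^{-2}\big),$$

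which tends to zero by the choice of $J$. ∎

### G. Proof of Theorem 1

Under the hypothesis, $K_N(w)\to\infty$ and $K_N(w)\le\log N/\log\log N$. If $w\Lambda\ge\frac12\log N$, the first term in $K_N(w)$ is the maximum. Indeed, the second is positive only if $\Lambda<\log N$, and then the first is at least $\log N/(2\log\log N)$. These observations show that (4) implies the two stated special cases.

*1) Upper bound on the risk.* Fix $\delta\in(0,1)$. Put $w=2\tau-1$ and $B=\lceil N^{1-\delta/8}\rceil$. For $K=o(\log N)$, the condition of Proposition 1 holds eventually, and the second term of (10) is polynomially small.

First take

$$h=(\Lambda\log N)^{-1/2},\qquad K=\Big\lfloor\frac{(1-\delta)\log N}{\log(\Lambda\log N)}\Big\rfloor.$$

Then $\Upsilon=N^{o(1)}$ and $h^{-K-2}\le N^{(1-\delta)/2+o(1)}$. The last term of (10) is at most $N^{-3\delta/8+o(1)}$.

If $w\Lambda<\frac12\log N$, we may also take

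$$h=(\log N)^{-1/2},\qquad K=\Big\lfloor\frac{(1-\delta)(\log N-w\Lambda)}{\log\log N}\Big\rfloor.$$

Now $\Upsilon\le e^{w\Lambda}N^{o(1)}$. The last term of (10) is at most

$$e^{-\delta(\log N-w\Lambda)/2}N^{\delta/8+o(1)}\le N^{-\delta/8+o(1)}.$$

In both cases the first term of (10) dominates. Use the choice with the larger $K$, and let $\delta\downarrow0$.

*2) Lower bound on the risk.* Fix $0<\delta<\min(1/8,1-f_{\min})$. Put $K=\lceil(1+5\delta)K_N(1)\rceil$ and $J=5K$. Use rectangular pulses and the $(K,1-\delta)$-matched pair

$$\nu_i=\delta\eta_i+(1-\delta)q,$$

with $\eta_i$ from Lemma 3. Both sources are admissible. We claim that eventually

$$\zeta_j\le2N^{-(1+\delta)/2}\quad(K<j<J),\qquad\zeta_J\le2N^{-5/4}. \tag{21}$$

If $\Lambda<\delta\log N$, then $K\ge(1+3\delta)\log N/\log\log N$. The bound $\zeta_j\le(C/K)^{j/2}$ proves (21).

If $\Lambda\ge\delta\log N$, choose $\delta'\in(0,\delta)$ with $\delta'\log(e/\delta')\le\delta$, and let $m=\lceil\delta'\Lambda\rceil$. Then $m\ge2J$ eventually. Chernoff's bound gives

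$$\mathbb P\{\mathrm{Poisson}((1-\delta)\Lambda)<m\}\le e^{-(1-2\delta)\Lambda}.$$

For $K<j\le J$, inequality (13) becomes

$$\zeta_j\le\Big(\frac C{K\Lambda}\Big)^{j/2}+e^{-(1-2\delta)\Lambda/2}\Big(\frac CK\Big)^{j/2}. \tag{22}$$

Since $\log(K\Lambda/C)\sim\log(\Lambda\log N)$, the first term is at most $N^{-(1+\delta)j/(2K)}$.

If $\Lambda\ge4\log N$, the second term is at most $N^{-3/2}$. Otherwise, write $\Lambda=x\log N$ with $\delta\le x<4$. Then

$$K\log(K/C)\ge(1+5\delta-o(1))\max(1-x,\tfrac12)\log N,$$

while

$$(1-2\delta)x+(1+5\delta)\max(1-x,\tfrac12)\ge1+\tfrac32\delta.$$

The second term of (22) is thus at most $N^{-(1+\delta)/2}$ for $j>K$, and at most $N^{-5/4}$ for $j=J$. This proves (21).

Since $\Lambda J=N^{o(1)}$, the bound (12) tends to zero. The two activities differ by $2\delta\Lambda/(\Theta_K+1)$, so Lemma 2 gives

$$R_N\ge(1-o(1))\frac{\delta}{\Theta_K+1}.$$

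Take logarithms, use $\Theta_K\le e^{K\rho}$, and let $\delta\downarrow0$. ∎

### H. Proofs of Theorems 2 and 3 and of the Corollaries

Fix $K\ge1$ and a small $\kappa>0$. With $\eta_i$ from Lemma 3, let

$$\nu_i=(1-2\kappa)\eta_i+\kappa q.$$

This pair is $(K,\kappa)$-matched. Its masses lie in $(f_{\min},1)$ for small $\kappa$, because $f_{\min}<a/b$.

Suppose first that $\Lambda\ge N^{\gamma'}$ with $(K-1)\gamma'>1$, and take any shape law satisfying (11). In Proposition 3, choose $m=\lfloor\pi_0\kappa\Lambda/2\rfloor$. The Poisson probability is at most $e^{-\pi_0\kappa\Lambda/8}$. For a sufficiently large fixed $J$,

$$\mathrm{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_1})\le C\Big(\sqrt{N/\Lambda^{K-1}}+N\Lambda^{1-J/2}+N\Lambda e^{-c\Lambda}\Big)\to0. \tag{23}$$

*1) Theorems 2 and 3.* The inequality $\gamma>\gamma_{K+1}$ means that $(K-1)\gamma>1$ or $\gamma>(K+1)s/K$. Apply (23) in the first case and Proposition 4 in the second. In either case, the constant source with activity $\Lambda|\nu_0|$ is asymptotically indistinguishable from a mixture of admissible sources with $\lambda(0)=\Lambda|\nu_1|$.

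Lemma 2 gives

$$\liminf R_N\ge\frac{|\nu_1|-|\nu_0|}{|\nu_1|+|\nu_0|},\qquad|\nu_0|\,r_{\rm const}+|\nu_1|\,r\ge|\nu_1|-|\nu_0|.$$

As $\kappa\downarrow0$, the masses tend to $(\Theta_K-1)/(\Theta_K+1)$ and $1$. This yields $\liminf R_N\ge1/\Theta_K$ and (6). Proposition 2 supplies the matching upper bound.

*2) Corollary 1.* Sufficiency follows from Theorem 1. If $\log\Lambda\ne o(\log N)$, then $\Lambda\ge N^{\gamma'}$ along a subsequence, for some $\gamma'>0$. Choose $K$ with $(K-1)\gamma'>1$. By (23) and Lemma 2, the risk stays bounded away from zero along that subsequence.

*3) Corollary 2.* The upper bounds hold in every submodel. Inequality (23) holds for every shape law satisfying (11), which gives the assertions about Corollary 1 and Theorem 2.

In Appendix G, the case $\Lambda<\delta\log N$ did not use the rectangular shape. If $\Lambda/\log N\to\infty$, take $m=\lfloor\pi_0(1-\delta)\Lambda/2\rfloor$ there. The first term of (22) is unchanged up to its constant, and the second becomes smaller than every power of $N$. Thus (21) and its conclusion hold for any fixed shape law. ∎
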